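# Tight size bounds for linear programs and pure dynamic programs in weighted least absolute values Potts estimation

Claude

*Autonomous unpublished manuscript*

For a scalar or circle-valued signal with $N$ samples and $K$ distinct values, Viterbi-type recursions solve the weighted least absolute values Potts problem with $O(KN)$ operations, and its variant with at most $J$ jumps with $O(KNJ)$ operations. We show that both bounds are optimal up to constant factors among linear programs that return the exact optimal value for all weights. The same follows for pure dynamic programs, that is, fixed sequences of additions and minima. The program may depend arbitrarily on the signal, and only the $N$ weights are its input. We give explicit hard signals for all $6\le K\le N$ and $2\le J\le N/10$. Typical data is hard as well. For a bounded signal with i.i.d. noise of positive continuous density, the smallest programs have size $\Theta(N^2)$ and $\Theta(N^2J)$ with high probability, for $J$ between 2 and a constant fraction of $N$. No complexity hypothesis is used. The bounds do not apply to algorithms that branch on the weights or serve only one weight vector.

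*Keywords:* circle-valued data; extension complexity; least absolute deviation; lower bound; Potts estimator; Viterbi algorithm.

## 1. Introduction

Step signals arise in DNA copy number profiles and in ion channel recordings. With values on the circle, they describe the rotation of molecular motors and the direction of the wind; see Storath *et al.* (2017) and the references there. When the noise has heavy tails, it is natural to measure deviations by absolute values and to penalize or limit the number of jumps.

Let $X$ be the real line with the usual distance $d$, or the unit circle $\mathbb T$ with the arc length distance $d$. For data $y\in X^N$ and weights $w\in[0,\infty)^N$, put $D_w(x)=\sum_n w_n\,d(x_n,y_n)$, and let $\|\nabla x\|_0$ count the jumps of $x$. The *Potts problem* with parameter $\gamma>0$ is

$$\phi_\gamma(w)=\min_{x\in X^N}\ \gamma\|\nabla x\|_0+D_w(x),\tag{$\mathcal P_\gamma$}$$

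and the *$J$-jump sparsity problem* is

$$\epsilon_J(w)=\min_{\|\nabla x\|_0\le J} D_w(x).\tag{$\mathcal P_J$}$$

If $y$ has $K$ distinct values, the algorithms of Storath *et al.* (2017) solve these problems with $O(KN)$ and $O(KNJ)$ operations. For non-quantized data, the first bound is quadratic and the second can be cubic.

Once $y$ is given, these algorithms obtain the optimal value from the weights by a fixed sequence of additions and minima. Such a sequence can be vectorized, and it can be reused when the weights change, as they do under resampling or when samples are masked. We ask whether a better recursion, tailored to the signal, or more generally any linear program, can be substantially smaller.

### 1.1 *Prior and related work*

Dynamic programming for a prescribed number of segments is classical; see Auger & Lawrence (1989). For the scalar problem $(\mathcal P_\gamma)$, Friedrich *et al.* (2008) obtained time $O(N^2\log N)$ and Weinmann *et al.* (2015) obtained $O(N^2)$. Storath *et al.* (2017) combined a finite search space with the accelerated Viterbi step of Felzenszwalb & Huttenlocher (2006). Pruning methods, such as those of Killick *et al.* (2012) and Maidstone *et al.* (2017), decide during the computation which candidates to keep. They lie outside the model studied here.

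Backurs & Tzamos (2017) gave conditional lower bounds for the Viterbi problem with general transition costs, a generality which the Potts penalty does not offer. Kociumaka & Polak (2023) proved conditionally that the Bellman–Ford algorithm is optimal for hop-bounded shortest paths. We borrow their use of a budget to impose an additive relation between three positions.

Unconditional lower bounds for pure dynamic programs are the subject of Jerrum & Snir (1982) and Jukna (2023). Such programs give rise to linear programs of comparable size; see Martin *et al.* (1990) and Hertrich & Loho (2024). Lower bounds for linear programs by rectangle coverings go back to Yannakakis (1991). Tight polynomial bounds are known, for example, for the Birkhoff polytope (Fiorini *et al.*, 2013) and the permutahedron (Goemans, 2015). The standard fooling set method cannot give more than $(N+1)^2$ in dimension $N$ (Fiorini *et al.*, 2013), whereas we need bounds up to order $N^3$. We know of no earlier superlinear lower bound for $(\mathcal P_\gamma)$ or $(\mathcal P_J)$ with fixed data in either model.

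### 1.2 *Contributions*

We consider linear programs that are exact for all weights, with the weights entering through the objective. We prove:

(i) for $N\ge20$ and $6\le K\le N$, explicit signals with at most $K$ values require $\Omega(KN)$ inequalities for $(\mathcal P_\gamma)$, and $\Omega(KNJ)$ inequalities for $(\mathcal P_J)$ when $2\le J\le N/10$;

(ii) independent non-quantized samples whose densities are uniformly bounded below on a common interval require, with high probability, $\Omega(N^2)$ and $\Omega(N^2J)$ inequalities, for $J$ between 2 and a constant fraction of $N$.

Both statements hold on the line and on the circle, and both match the known recursions up to constant factors.

Concerning (i), the program has only $N$ inputs, so the bounds cannot come from the size of the table of costs $w_nd(v,y_n)$. We construct signals with of the order of $KNJ$ tied minimizers. We then break the ties by random sumsets, in such a way that one inequality can account for only a bounded number of these minimizers on average.

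Concerning (ii), our construction only requires the samples to lie in a few wide bands. Noisy data contains a subsequence of this kind of linear length. The argument also covers rounded data.

### 1.3 *Outline of the article*

Section 2 defines the model and states a criterion for lower bounds. Section 3 constructs the hard signals, and Section 4 applies the criterion to them. Section 5 treats quantized and noisy data. All proofs are collected in the Appendix.

## 2. Linear formulations and pure dynamic programs

We use one result of Storath *et al.* (2017, Theorems 2 and 5). Let $V$ be the set of values of $y$, together with their antipodes if $X=\mathbb T$. Then $(\mathcal P_\gamma)$ and $(\mathcal P_J)$ have minimizers in $V^N$. By continuity, this remains true when some weights vanish.

### 2.1 *The model*

A *linear formulation of size $r$* of a function $\Phi$ on $[0,\infty)^N$ consists of a polyhedron $Z$ and affine functions $\pi_0,\dots,\pi_N$ such that

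$$\Phi(w)=\min_{z\in Z}\ \pi_0(z)+\sum_{n=1}^N w_n\pi_n(z)\qquad\text{for all } w\ge0.\tag{1}$$

Here $Z$ is defined by $r$ linear inequalities and any number of linear equations, in any number of variables. Requiring (1) only for positive weights gives the same notion, since the value of a linear program is a closed polyhedral function of its objective.

We write $\mathrm{xc}(y)$ and $\mathrm{xc}_J(y)$ for the least sizes of linear formulations of $\phi_\gamma$ and $\epsilon_J$. The first does not depend on $\gamma$, because $\phi_\gamma(w)=\gamma\phi_1(w/\gamma)$. The effort of constructing a formulation from $y$ is not counted.

A *pure dynamic program* is a fixed finite sequence of quantities, the last of which is the output. Each quantity is an affine function of $w$, a nonnegative linear combination of earlier quantities, or the minimum of two earlier quantities. We count only the minima. The next lemma is a known principle; compare Hertrich & Loho (2024, Theorem 3.1).

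**Lemma 1** The output of a pure dynamic program with $g$ minima has a linear formulation of size $2g$.

The Viterbi-type recursions for the two problems are, for $v\in V$,

$$B^n_v=w_nd(v,y_n)+\min\Big\{B^{n-1}_v,\ \gamma+\min_{v'}B^{n-1}_{v'}\Big\},$$

$$B^{n,j}_v=w_nd(v,y_n)+\min\Big\{B^{n-1,j}_v,\ \min_{v'}B^{n-1,j-1}_{v'}\Big\},$$

where the last term is omitted for $j=0$. The inner minima are shared by all $v$, and $|V|\le2K$. Hence, for every $y$ and every $J\ge1$,

$$\mathrm{xc}(y)=O(KN),\qquad \mathrm{xc}_J(y)=O(KNJ).\tag{2}$$

The following observation lets us work with real-valued subsequences.

**Lemma 2** The quantities $\mathrm{xc}$ and $\mathrm{xc}_J$ do not increase when samples are deleted. They are invariant under affine bijections of real data. For circle-valued data in a closed half circle, they equal those of the real signal given by the angles along that half circle.

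### 2.2 *A criterion for lower bounds*

We use a weighted form of the rectangle covering bound of Yannakakis (1991).

**Lemma 3** Let $\Phi(w)=\min_{x\in\mathcal X}E_w(x)$, where $\mathcal X$ is finite and $E_w(x)$ is affine in $w$. Let $\mathcal R\subset\mathcal X$, and suppose that each $\rho\in\mathcal R$ is the unique minimizer for some $w\ge0$. For each $\rho\in\mathcal R$, let $W_\rho$ be a random weight vector, with finitely many values, for which $\rho$ is never a minimizer. Put

$$\mu_R(\rho)=\mathbb P(\text{no member of }R\text{ is a minimizer for }W_\rho).$$

If $\sum_{\rho\in R}\mu_R(\rho)\le\Lambda$ for every $R\subset\mathcal R$, then every linear formulation of $\Phi$ has size at least $|\mathcal R|/\Lambda$.

## 3. Comb signals

We construct real signals and weights for which the Potts problem has many minimizers. We then show that small changes of the weights select among them with considerable freedom.

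### 3.1 *Weights with many minimizers*

A *positive tooth* is a pair of consecutive samples $(h,p)$ with $3<h<4$ and $2\le p<3$. A *negative tooth* is a pair $(-h,-p)$ with the same constraints. The *tip* of a tooth is its value $\pm h$. A *comb* is a sequence of teeth of alternating signs, where $h$ and $p$ may vary from tooth to tooth. A *ramp* consists of $m\ge2$ samples with distinct values $v_1<\dots<v_m$ in $(1,2]$, arranged in any order.

An *$(l,m,t)$-comb signal* has the form

$$y=(\text{comb with } l \text{ teeth},\ \ \text{ramp with } m \text{ samples},\ \ \text{comb with } t \text{ teeth},\ \ 0),$$

where $l\ge1$, $t\ge2$, and both teeth adjacent to the ramp are positive. In each comb, we number the teeth starting from the ramp.

Let $x[a,b,c,v]$ be the candidate that equals

- $v$ on the ramp, on the left teeth $1,\dots,a$ and on the right teeth $1,\dots,b$;
- $0$ on the right teeth $c+1,\dots,t$ and on the last sample;
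- the tip of the tooth on each remaining tooth.

We call it *admissible* if $a$ and $b$ are odd, $1\le a\le l$, $1\le b\le c\le t$, $v\ge v_1$, and $v\le p$ for each positive tooth on which it equals $v$. In particular $1<v<3$, and every ramp value is allowed as $v$. An admissible candidate has

$$l+1-a-b+c\quad\text{jumps}.\tag{3}$$

We define base weights $w^0$ as follows. In each tooth, the tip has weight $1-\theta$ and the other sample has weight $\theta$, where

$$\theta=\frac{h-3}{2(h-p)}\in\Big(0,\frac12\Big).$$

The ramp sample $v_1$ has weight 2, the other ramp samples have weight 0, and the last sample has weight 4.

**Lemma 4** For $w=w^0$ and $\gamma=3$, the minimizers of $(\mathcal P_\gamma)$ are exactly the admissible candidates.

### 3.2 *Breaking the ties*

The two weights of a tooth suffice to prescribe an affine function of the level that covers it. This leads to the following statement, in which all candidates are taken from $V^N$.

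**Lemma 5** Let $F_1,\dots,F_l$ and $G_1,\dots,G_t$ be arbitrary affine functions on $\mathbb R$, and let $u$ be a ramp value. Put

$$T(a,b,c,v)=F_a(v)+G_b(v)-G_c(0)+\tfrac12|v-u|.$$

There are weights $w\ge0$ with the following properties.

(a) The minimizers of $(\mathcal P_\gamma)$ with $\gamma=3$ are exactly the admissible candidates that minimize $T$.

(b) For $J=l+1$, the minimizers of $(\mathcal P_J)$ are exactly the candidates that minimize $T$ among the admissible ones with $c=a+b$.

## 4. The lower bound for comb signals

We apply Lemma 3 to the candidates $x[a,b,a+b,v_k]$. For each of them we need random weights under which it is not optimal, while any large family of such candidates is likely to contain an optimal one.

### 4.1 *Weights from sumsets*

Let $A,B,C\subset\mathbb Z$ satisfy $A+B\subset C$, and let $u$ be a ramp value. For $1<v<3$, consider

$$f(a,b,c,v)=(v-u)_+-(v-u)\big(1_A(a)+1_B(b)\big)+2\cdot1_C(c).\tag{4}$$

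If neither of $a\in A$, $b\in B$ holds, the first two terms add up to $(v-u)_+$. If exactly one holds, they add up to $(u-v)_+$. If both hold, their sum exceeds $-2$, and $a+b\in C$. Therefore

$$f\ge0\qquad\text{whenever } c=a+b \text{ or } a\notin A.\tag{5}$$

Suppose that $a+b\notin C$. We say that $(a,b)$ has *type 0* if neither of $a\in A$, $b\in B$ holds, and *type 1* if exactly one holds. Then $f(a,b,a+b,v)$ vanishes for all $v\le u$ at points of type 0, and for all $v\ge u$ at points of type 1.

### 4.2 *Random sumsets*

Let $\mathbb G=\mathbb R/\mathbb Z$, and let $\|\cdot\|$ denote the distance to the nearest integer. Let $\lambda_1,\dots,\lambda_7$ be independent and uniform on $\mathbb G$. The *random sets centred at* $P=(a,b)\in\mathbb Z^2$ are

$$\begin{aligned}
A&=\{a':\ \|\tfrac12+\lambda_i(a'-a)\|<\tfrac1{10}\ \text{ for at least five } i\},\\
B&=\{b':\ \|\tfrac14+\lambda_i(b'-b)\|<\tfrac1{10}\ \text{ for at least five } i\},\\
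C&=\{c':\ \|\tfrac34+\lambda_i(c'-a-b)\|<\tfrac15\ \text{ for at least three } i\}.
\end{aligned}\tag{6}$$

Two sets of five indices out of seven share at least three, so $A+B\subset C$. The centre $P$ always has type 0. Sets of this kind are known in additive combinatorics as Bohr–Hamming balls (see Griesmer, 2021), and are related to the niveau sets of Ruzsa (1991). Tolerating two exceptional frequencies produces the exponent 3 in the next lemma.

**Lemma 6** Let $g\in\{1,2\}$, and let $U\subset\mathbb G^g$ be open and nonempty. There are constants $H\ge1$ and $\kappa$ with the following property. Let $Q\subset\mathbb Z^g$ be finite and nonempty, and let $q\mapsto\nu\cdot q$ be injective on $Q$ for all $\nu\in\mathbb Z^g$ with $0<\|\nu\|_\infty\le H$. Then, with probability at least $1-\kappa|Q|^{-3}$, some $q\in Q$ satisfies $\lambda_iq\in U$ for at least five $i$.

For $g=1$, the injectivity condition holds automatically.

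Consider now pairs $\rho=(P,k)\in\mathbb Z^2\times\mathbb Z$, and form the random sets centred at $P$. We call $(P',k')$ a *witness* for $\rho$ if $P'$ has type 0 and $k'<k$, or if $P'$ has type 1 and $k'\ge k$.

**Proposition 7** There is an absolute constant $\Lambda$ such that, for every finite $R\subset\mathbb Z^2\times\mathbb Z$,

$$\sum_{\rho\in R}\mathbb P(R\text{ contains no witness for }\rho)\le\Lambda.$$

### 4.3 *The bound*

With $u=v_{k-1}$ in (4), the candidate belonging to $(P,k)$ is not optimal, while those belonging to its witnesses are. Lemma 3 and Proposition 7 then give our central result.

**Theorem 8** Let $t\ge4$, and let $y$ contain a $(t,m,t)$-comb signal as a subsequence, up to the identifications of Lemma 2. Then

$$\mathrm{xc}(y)\ge\frac{mt}{12\Lambda},\qquad\text{and}\qquad \mathrm{xc}_J(y)\ge\frac{mtJ}{24\Lambda}\quad\text{for } 2\le J\le t/2.$$

## 5. Consequences for quantized and for noisy data

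### 5.1 *Explicit quantized signals*

**Theorem 9** Let $N\ge20$, $6\le K\le N$ and $X\in\{\mathbb R,\mathbb T\}$. There is $y\in X^N$ with at most $K$ distinct values, all on an equispaced grid of $O(K)$ points, such that

$$\mathrm{xc}(y)=\Theta(KN),\qquad\text{and}\qquad\mathrm{xc}_J(y)=\Theta(KNJ)\quad\text{for }2\le J\le N/10.$$

The least numbers of minima in pure dynamic programs for $\phi_\gamma$ and $\epsilon_J$ have the same orders. All implied constants are absolute.

Storath *et al.* (2017, Theorem 6) compute all values $\epsilon_J$ with $O(KNL)$ operations, where $L<N$ is the number of jumps of $y$. Taking $J=\lfloor N/10\rfloor$ shows that no pure dynamic program improves this order on the signals of Theorem 9.

### 5.2 *Noisy signals*

Let $I$ be a bounded interval of the line, or an arc of length at most $\pi$. Let $\tilde y_1,\dots,\tilde y_N$ be independent, and assume that, for some $\beta>0$,

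$$\mathbb P(\tilde y_n\in E)\ge\beta\,|E|/|I|\qquad\text{for all } n \text{ and all Borel sets } E\subset I.\tag{7}$$

This holds for a uniformly bounded ground truth with i.i.d. noise of positive continuous density, such as Gaussian, Laplacian or Cauchy noise. On the circle it holds for any ground truth with the wrapped versions of these distributions, and $I$ can be taken to be a half circle.

In the *non-quantized case*, put $y=\tilde y$ and $M=N$. In the *quantized case*, let $y$ be obtained by rounding $\tilde y$ to an equispaced grid of mesh $\Delta\le|I|/100$, and put $M=\min\{N,|I|/\Delta\}$.

**Theorem 10** Assume (7). There are $\eta>0$ and $N_0$, depending only on $\beta$, such that for $N\ge N_0$ the following holds with probability at least $1-e^{-\eta N}$:

$$\mathrm{xc}(y)\ge\eta MN,\qquad\text{and}\qquad\mathrm{xc}_J(y)\ge\eta MNJ\quad\text{for all }2\le J\le\eta N.$$

By (2), this is tight whenever $K=O(M)$. Table 1 lists the main cases. For unbounded noise rounded to a fixed grid on the line, $K/M$ can be unbounded, and we do not claim tightness.

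**Table 1** *Least size of a linear formulation or pure dynamic program. The last two rows hold with high probability under (7), with constants depending on $\beta$. In the last row, $I$ is a half circle.*

| Data | $(\mathcal P_\gamma)$ | $(\mathcal P_J)$ | Range of $J$ |
|---|---|---|---|
| Worst case, at most $K$ values, $6\le K\le N$ | $\Theta(KN)$ | $\Theta(KNJ)$ | $2\le J\le N/10$ |
| Noisy, non-quantized | $\Theta(N^2)$ | $\Theta(N^2J)$ | $2\le J\le\eta N$ |
| Noisy, rounded to $K'$ equispaced angles, $200\le K'\le N$ | $\Theta(K'N)$ | $\Theta(K'NJ)$ | $2\le J\le\eta N$ |

## 6. Conclusion

In the ranges of Table 1, the Viterbi-type recursions are optimal up to constant factors among the linear programs and pure dynamic programs that are exact for all weights. This holds for scalar and for circle-valued data, even when the program is designed for one particular signal. A faster exact method for general weights has to leave this model, for instance by branching on the weights or by subtracting computed minima. Our results say nothing about the running time of such methods, about unit weights alone, or about approximate solutions. We also leave open whether semidefinite formulations can be smaller.

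## Appendix. Proofs

*Proof of Lemma 1.* Let $\tau_1,\dots,\tau_g$ be the values of the minima. The two arguments of the $j$th minimum have the form $\ell_{j,e}(w)+\sum_{i<j}\alpha_{j,e,i}\tau_i$, for $e=1,2$. The output has the form $\ell_0(w)+\sum_i\alpha_i\tau_i$. Here the $\ell$ are affine and the $\alpha$ are nonnegative.

Regard the $\tau_j$ as free variables, and maximize the output subject to the $2g$ constraints that $\tau_j$ is at most each of its two arguments. By induction on $j$, every feasible point is dominated by the true values, which are themselves feasible. So the maximum is the true output.

The dual program has $2g$ nonnegative variables $z_{j,e}$, subject to equations that do not involve $w$. It minimizes $\ell_0(w)+\sum z_{j,e}\ell_{j,e}(w)$, and is therefore of the form (1). □

*Proof of Lemma 2.* Restricting a candidate to a subsequence does not increase its number of jumps. Conversely, a candidate on the subsequence extends to the whole index set without additional jumps. Thus deleting samples amounts to setting their weights to zero in (1). An affine bijection of the data only rescales the weights.

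For the last claim, let the half circle consist of the angles in $[0,\pi]$. On the circle, replace each angle $\vartheta\in[-\pi,\pi]$ of a candidate by $|\vartheta|$. On the line, project the candidate onto $[0,\pi]$. Neither operation increases the number of jumps or any distance to the data. So both problems can be restricted to $[0,\pi]$, where the two metrics agree. □

*Proof of Lemma 3.* Consider a formulation with inequalities $s_j(z)\ge0$, $j=1,\dots,r$.

Each $\rho\in\mathcal R$ is the unique minimizer on a neighbourhood of some strictly positive $w$. Let $z_\rho$ attain the minimum in (1) for this $w$. The affine function $w'\mapsto\pi_0(z_\rho)+\sum_n w'_n\pi_n(z_\rho)$ is at least $E_{w'}(\rho)$ near $w$, with equality at $w$. Hence the two affine functions coincide.

Fix $\rho$ and a value $w$ of $W_\rho$. By linear programming duality, the objective in (1) minus its minimum equals $\sum_j\alpha_js_j(z)$ on $Z$, for some $\alpha_j\ge0$. Thus

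$$E_w(\rho')-\Phi(w)=\sum_j\alpha_js_j(z_{\rho'})\qquad\text{for all }\rho'\in\mathcal R.$$

Put $R_j=\{\rho'\in\mathcal R:s_j(z_{\rho'})>0\}$. These sets do not depend on $w$. Since $\rho$ is not a minimizer, there is $j$ with $\alpha_j>0$ and $\rho\in R_j$. For this $j$, no member of $R_j$ is a minimizer. The union bound gives $\sum_{j:\rho\in R_j}\mu_{R_j}(\rho)\ge1$. Summing over $\rho$ yields $|\mathcal R|\le r\Lambda$. □

*Proof of Lemma 4.* We assign to each sample a *gain* at level $v$. For a comb sample it is

$$w^0_n\big(|y_n|-|v-y_n|\big)\le w^0_n\operatorname{sign}(y_n)\,v,\tag{A.1}$$

with equality exactly when $\operatorname{sign}(y_n)v\le|y_n|$. For every other sample it is $-w_n^0|v-y_n|$. The gain of a segment of $x$, that is, of a maximal interval of constancy, is the sum of the gains of its samples. Up to an additive constant, the Potts functional equals

$$\sum_{\text{segments}}(3-\text{gain}).\tag{A.2}$$

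*Step 1: one tooth.* The gain of a positive tooth has slope $1$ for $v<p$, slope $1-2\theta>0$ on $(p,h)$, and slope $-1$ for $v>h$. Its unique maximum is at $v=h$ and equals $h-2\theta(h-p)=3$. A single sample of the tooth gains less than 3. Indeed, $\theta p<3$, and $(1-\theta)h=3-\theta(2p-h)<3$ because $2p\ge4>h$. Negative teeth are symmetric.

*Step 2: intervals within a comb.* We claim that such an interval gains at most 3, with equality only for a single whole tooth at the level of its tip. At $v=0$ the gain is zero, so by symmetry let $v>0$. Split the interval into its intersections with the teeth, which we call pieces.

Negative pieces have negative gain, and a whole negative tooth gains $-v$. The first positive piece gains at most 3. Each later positive piece gains at most $v$ by (A.1), and it directly follows a whole negative tooth of the interval. This proves the bound.

Equality forces the first positive piece to be a whole tooth with tip $v>3$. A later positive piece would then gain strictly less than $v$, since either its weight is less than 1 or it contains a sample $p<v$. So there is no later positive piece, and consequently no negative piece. This proves the claim.

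A segment containing neither the ramp sample $v_1$ nor the last sample consists of samples of at most one comb and samples of weight zero. Its term in (A.2) is therefore nonnegative.

*Step 3: the remaining segments.* Sum the signed weights $w_n^0\operatorname{sign}(y_n)$ along a comb, starting from the ramp. The partial sums lie in $[0,1]$, and they equal 1 exactly after an odd number of whole teeth.

Suppose that a segment at level $v$ contains the ramp sample $v_1$ but not the last sample. By (A.1), it gains at most

$$(\sigma_1+\sigma_2)v-2|v-v_1|\le2v_1,$$

where $\sigma_1,\sigma_2\in[0,1]$ are its signed weights in the two combs. The gain equals $2v_1$ exactly when $\sigma_1=\sigma_2=1$, $v\ge v_1$, and $v\le p$ for all positive teeth of the segment.

A segment containing the last sample but not $v_1$ gains at most $|v|-4|v|\le0$. Its gain is zero exactly when $v=0$.

A segment containing both gains at most $2|v|-2|v-v_1|-4|v|\le-2v_1$.

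*Step 4: conclusion.* If one segment contains both special samples, then (A.2) is at least $3+2v_1>5$. Otherwise it is at least $6-2v_1$, which is less than 4. Every admissible candidate attains $6-2v_1$.

Conversely, equality forces the segment of $v_1$ to cover the ramp and an odd number of whole teeth on each side, at an allowed level. It also forces the last segment to have level 0, and every other segment to be one tooth at the level of its tip. These are the admissible candidates. □

*Proof of Lemma 5.* Let $J=l+1$. Every $x$ with at most $J$ jumps satisfies $D_{w^0}(x)\ge\phi_3(w^0)-3J$, with equality exactly for the Potts minimizers with $J$ jumps. By Lemma 4 and (3), these are the admissible candidates with $c=a+b$. One of them is $x[1,1,2,v_1]$. So they are the minimizers of $(\mathcal P_J)$ for $w^0$.

We now construct a signed perturbation $\delta$ of the weights. Consider a tooth $\pm(h,p)$ with perturbations $\delta_h,\delta_p$. If a candidate equals the tip on this tooth, the tooth contributes $\delta_p(h-p)$ to $D_\delta$. If instead the candidate equals a level $v$ with $\pm v\le p$, the contribution changes by

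$$\delta_hh+\delta_p(2p-h)\mp(\delta_h+\delta_p)v.$$

The linear map $(\delta_h,\delta_p)\mapsto(\delta_hh+\delta_p(2p-h),\ \delta_h+\delta_p)$ has determinant $2(h-p)\ne0$. Hence this change can be made any affine function of $v$.

With $F_0=G_0=0$, make it $F_r-F_{r-1}$ on the $r$th left tooth and $G_r-G_{r-1}$ on the $r$th right tooth. Put $\delta=1/2$ on the ramp sample $u$, and $\delta=0$ on the remaining samples. Telescoping gives, for admissible candidates,

$$D_\delta(x[a,b,c,v])=\text{const}+F_a(v)+G_b(v)+G_t(0)-G_c(0)+\tfrac12|v-u|,$$

which is $T$ up to a constant.

Take $w=w^0+\tau\delta$ with small $\tau>0$. Then $w\ge0$, since $\delta\ge0$ wherever $w^0$ vanishes. As $V^N$ is finite, the minimizers for $w$ are those minimizers for $w^0$ that minimize $D_\delta$. □

*Proof of Lemma 6.* Choose a continuous function between $0$ and $1_U$ with positive mean $4\alpha$. Approximate it uniformly within $\alpha$ by a real trigonometric polynomial, and subtract $\alpha$. This gives a trigonometric polynomial $\Psi\le1_U$ with mean at least $2\alpha$. Let $H\ge1$ bound the maximum norm of its frequencies, and put $\Gamma=\sum_\nu|\hat\Psi(\nu)|$.

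For nonempty $Q'\subset Q$ and $\lambda\in\mathbb G$,

$$|\{q\in Q':\lambda q\in U\}|\ \ge\ 2\alpha|Q'|-\Big|\sum_{\nu\ne0}\hat\Psi(\nu)\sum_{q\in Q'}e^{2\pi \mathrm i\lambda\,\nu\cdot q}\Big|.$$

By injectivity, each inner sum has norm $|Q'|^{1/2}$ in $L^2(\mathbb G)$. The double sum therefore has norm at most $\Gamma|Q'|^{1/2}$. For uniform $\lambda$, Chebyshev's inequality gives

$$\mathbb P\big(|\{q\in Q':\lambda q\in U\}|<\alpha|Q'|\big)\le\frac{\Gamma^2}{\alpha^2|Q'|}.\tag{A.3}$$

Put $Q_0=Q$ and reveal $\lambda_1,\dots,\lambda_7$ in turn. If $\{q\in Q_{i-1}:\lambda_iq\in U\}$ has at least $\alpha|Q_{i-1}|$ elements, let $Q_i$ be this set. Otherwise, call step $i$ a failure and put $Q_i=Q_{i-1}$.

In all cases $|Q_i|\ge\alpha^i|Q|>0$. By (A.3), each step fails with probability at most $\Gamma^2\alpha^{-8}/|Q|$, conditionally on the previous steps. Three or more failures therefore have probability at most $\binom73(\Gamma^2\alpha^{-8}/|Q|)^3$. If there are at most two failures, every $q\in Q_7$ has the required property. □

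*Proof of Proposition 7.* Put $\xi^*=(\frac12,\frac14)\in\mathbb G^2$, and define the open sets

$$\begin{aligned}
U_0&=\{\xi:\ \|\xi_1\|>\tfrac15,\ \|\xi_2\|>\tfrac15,\ \|\xi_1+\xi_2\|>\tfrac15\},\\
U_1&=\{\xi:\ \|\xi_1\|<\tfrac1{10},\ \|\xi_2\|>\tfrac15,\ \|\xi_1+\xi_2\|>\tfrac15\},\\
U_2&=\{\xi:\ \|\xi_1\|>\tfrac15,\ \|\xi_2\|<\tfrac1{10},\ \|\xi_1+\xi_2\|>\tfrac15\}.
\end{aligned}$$

Consider the sets (6) centred at $P$, and suppose that $\xi^*+\lambda_i(P'-P)\in U_j$ for at least five $i$. Only two indices remain, which is too few for membership in any of $A,B,C$. Hence $P'$ has type 0 if $j=0$, and type 1 if $j\in\{1,2\}$.

*Step 1: lines through $\xi^*$.* Let $e=(e_1,e_2)\in\mathbb Z^2$ be primitive. We claim that $\{\xi^*+\tau e:\tau\in\mathbb G\}$ meets $U_0$, and meets $U_1$ or $U_2$. It meets $U_0$ at $\tau=0$. For the second assertion there are three cases.

- If $e_1=0$, then $e_2=\pm1$, and the line contains $(\frac12,0)\in U_2$.
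- If $|e_1|=1$, then $\tau=\frac12$ gives $\xi_1=0$ and $\|\xi_2\|=\frac14$, a point of $U_1$.
- If $|e_1|\ge2$, the solutions $\tau$ of $\xi_1=0$ form a coset of $\frac1{e_1}\mathbb Z$. So do the corresponding values of $\xi_2$, because $\gcd(e_1,e_2)=1$. One of these has $\|\xi_2\|\ge\frac14$ and gives a point of $U_1$.

Let $H$ be the larger of the constants of Lemma 6 for $U_0-\xi^*$ and $U_1-\xi^*$. Let $\mathcal D$ be the finite set of primitive vectors orthogonal to some $\nu\in\mathbb Z^2$ with $0<\|\nu\|_\infty\le H$. Call a line in the plane *special* if its direction lies in $\mathcal D$.

*Step 2: a member that is likely to have a witness.* Write $\omega(\rho)$ for the probability that $R$ contains no witness for $\rho$. Let $S\subset R$ be nonempty, and suppose that its members $(P',k')$ have pairwise distinct points $P'$. We claim that

$$\omega(\rho)\le\kappa_0|S|^{-3/2}\quad\text{for some }\rho\in S,\tag{A.4}$$

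where $\kappa_0$ is absolute. We use a dichotomy as in the sunflower lemma of Erdős & Rado (1960). Put $r=|S|^{1/2}$.

(a) If a special line contains at least $r$ of the points, let $S'$ consist of the members of $S$ on that line.

(b) Otherwise, repeatedly select a member of $S$ and discard all members on special lines through its point. Each selection removes at most $|\mathcal D|r$ members. The selected set $S'$ has at least $r/|\mathcal D|$ members, no two of them on a special line.

In either case, choose any $\rho=(P,k)\in S'$. Split $S'$ according to whether $k'<k$ or $k'\ge k$, and let $S''$ be the larger part. Then $|S''|\ge r/(2|\mathcal D|)$. A member of $S''$ is a witness as soon as its point has the appropriate type, which is type 0 for the first part and type 1 for the second.

In case (a), the points of $S''$ are $P+qe$ with one $e\in\mathcal D$ and distinct integers $q$. Apply Lemma 6 with $g=1$ to these integers and to $U=\{\tau:\xi^*+\tau e\in U_j\}$. By Step 1, we can choose $j$ so that it gives the required type and $U$ is nonempty.

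In case (b), let $Q=\{P'-P:(P',k')\in S''\}$. Since no two points lie on a special line, $Q$ satisfies the injectivity condition. Apply Lemma 6 with $g=2$ to $U_0-\xi^*$ or $U_1-\xi^*$, according to the required type.

In both cases, $S''$ contains a witness except with probability at most $\kappa|S''|^{-3}$. The sets $U$ come from a finite list that does not depend on $R$ or $S$. This proves (A.4).

*Step 3: summation.* If $(P,k')$ and $(P,k)$ both lie in $R$ and $k'<k$, then $\omega(P,k)=0$, because the centre has type 0. So the members with $\omega>0$ have distinct points. Order them so that $\omega(\rho_1)\ge\omega(\rho_2)\ge\cdots$. Applying (A.4) to $\{\rho_1,\dots,\rho_j\}$ gives $\omega(\rho_j)\le\kappa_0j^{-3/2}$. Thus $\Lambda=\kappa_0\sum_{j\ge1}j^{-3/2}$ suffices. □

*Proof of Theorem 8.* Fix $2\le J\le t/2$. By Lemma 2, we may assume that $y$ is a $(J-1,m,t)$-comb signal. For the Potts problem, we use the signal belonging to $J=2$ and set $\gamma=3$. We apply Lemma 3, with $\mathcal X$ the set of feasible candidates in $V^N$.

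Let $\mathcal R$ consist of the admissible candidates $x[a,b,a+b,v_k]$ with $2\le k\le m$. We identify such a candidate with $((a,b),k)$. There are $\lfloor J/2\rfloor\ge J/3$ choices of $a$. Every odd $b\le t/2+1$ is allowed, which gives at least $t/4$ choices. Since $m-1\ge m/2$,

$$|\mathcal R|\ge mtJ/24.$$

Let $\rho=((a,b),k)\in\mathcal R$. In Lemma 5, take $u=v_k$ and the constant functions $F_a=-1$, $G_b=-1$ and $G_{a+b}=1$, with all other functions zero. Then $T\ge-3$, with equality only at $\rho$. So $\rho$ is the unique minimizer for suitable weights, in either problem.

To define $W_\rho$, take the random sets (6) centred at $(a,b)$, and put $u=v_{k-1}$. Let $W_\rho$ be the weights that Lemma 5 provides for

$$F_r(v)=(v-u)\big(\tfrac12-1_A(r)\big),\qquad
G_r(v)=\begin{cases}-(v-u)1_B(r),& r\text{ odd},\\ 5-2\cdot1_C(r),& r\text{ even}.\end{cases}$$

These functions depend only on the intersections of $A,B,C$ with $\{1,\dots,t\}$, so $W_\rho$ takes finitely many values. For an admissible $x[a',b',c',v]$ with even $c'$, we have $T=f-5$, with $f$ from (4).

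We claim that $T\ge-5$ on all candidates that compete in Lemma 5.

- For $(\mathcal P_J)$, the index $c'=a'+b'$ is even, and (5) applies.
- For $(\mathcal P_\gamma)$, we have $a'=a=1\notin A$, so (5) applies whenever $c'$ is even. If $c'$ is odd, the first two terms of (4) still have a nonnegative sum, and hence $T\ge-u\,1_B(c')\ge-2$.

The centre $(a,b)$ has type 0. Therefore $T=-5$ at $x[a,b,a+b,v_{k-1}]$, whereas $T=-5+v_k-v_{k-1}$ at $\rho$. So $\rho$ is never a minimizer for $W_\rho$.

On the other hand, every witness for $\rho$ in $\mathcal R$ has $f=0$, by the last paragraph of Section 4.1, and is therefore a minimizer. Thus $\mu_R(\rho)$ is at most the probability that $R$ contains no witness for $\rho$. By Proposition 7 and Lemma 3, every formulation has size at least $mtJ/(24\Lambda)$. For the Potts problem, where $J=2$, this equals $mt/(12\Lambda)$. □

*Proof of Theorem 9.* Put $t=\lfloor N/5\rfloor\ge4$ and $m=\min\{K-4,\,t-1\}\ge2$. Then $t\ge N/6$ and $m\ge K/8$.

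Take the $(t,m,t)$-comb signal with $h=7/2$ and $p=2$ in every tooth, and with $v_k=1+k/m$. It has $m+4\le K$ values, all multiples of $1/(2m)$ in $[-7/2,7/2]$. Its length is $4t+m+1\le N$, and we repeat the last sample to reach length $N$. For the circle, multiply the values by $\pi/7$ and read them as angles. They lie in a closed half circle, on a grid of $28m$ equispaced points.

The condition $J\le N/10$ implies $2J\le t$. The lower bounds now follow from Theorem 8 and Lemma 1. The upper bounds follow from the recursions of Section 2.1 and from (2). □

*Proof of Theorem 10.* Choose coordinates in which $I=[-5,5]$. Then $\Delta\le0.1$, where we put $\Delta=0$ in the non-quantized case. Say that sample $n$ *hits* a target $\tau\in\{0,\,1.5,\,\pm2.5,\,\pm3.5\}$ if $|\tilde y_n-\tau|\le0.1$. In that case $|y_n-\tau|\le0.15$. With $q=\beta/100$, each sample hits a given target with probability at least $2q$.

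Put $t=\lfloor qN/32\rfloor$ and $m=\min\{t,\,1+\lfloor0.1/\Delta\rfloor\}$, with $m=t$ if $\Delta=0$. For large $N$, we have $t\ge4$ and $m\ge2$. Take four consecutive blocks of $\lfloor N/4\rfloor$ samples and scan each from left to right.

- In the first and third blocks, select $2t$ samples that hit, in order, the targets of $t$ alternating teeth $\pm(3.5,\,2.5)$. The signs are chosen so that the teeth next to the second block are positive.
- In the second block, select $m$ samples that hit $1.5$ and have pairwise distinct values $y_n$.
- In the fourth block, select one sample that hits $0$.

While a scan is unfinished, its next sample is accepted with conditional probability at least $q$. For the second block, this holds because the values already selected exclude a subset of $[1.4,1.6]$ of length at most $(m-1)\Delta\le0.1$. Each scan needs at most $2t\le\frac q2\lfloor N/4\rfloor$ acceptances. By the Chernoff bound, all four scans finish except with probability at most $4\exp(-q\lfloor N/4\rfloor/8)$.

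Suppose that they do. All selected values lie in $I$. Subtract the last selected value from each of them. The last becomes $0$, and the others lie within $0.3$ of their targets. They therefore form a $(t,m,t)$-comb signal. Moreover, $t=\Omega(N)$ and $m=\Omega(M)$, with constants depending only on $\beta$. Theorem 8 gives the assertion for sufficiently small $\eta$ and sufficiently large $N_0$. □
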